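\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\Reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\KL{D_{KL}}
\def\tr{\operatorname{tr}}
\def\peff{p_{\rm eff}}
\def\lrisk{\underline{\rm Risk}}
\def\urisk{\overline{\rm Risk}}

\title{Posterior Factorization as a Hidden Hyperprior: Oracle Inequalities and a Recurrence Dichotomy for Tempered Variational ARD in Transmission Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
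Variational automatic relevance determination (VARD), introduced by Kaganovsky et al.\ for Poisson transmission tomography, fits as many prior variances as there are pixels, without a hyperprior, and restricts the posterior to factorize over the pixels. We prove that this restriction itself acts as a hyperprior, and we determine for two priors when it balances data fit against sparsity. The results concern near-global minimizers of the VARD objective with the log-likelihood divided by a temperature $\kappa$. Error is measured by the I-divergence of the count rates. Expected counts must exceed a constant times the logarithm of the number of rays, and constants depend on the ratio of the largest to the smallest Fisher information of a pixel.

With a Haar prior, a temperature \emph{independent of the image size} gives an oracle inequality for every set of straight rays in two or three dimensions. In the high-flux limit, exact evidence maximization with the same prior and temperature has an error that grows polynomially with the image size, for every object. With the periodic pixel-difference prior, the outcome follows P\'olya's recurrence theorem in the codimension of a measurement. For a flat image with $p$ pixels, high flux and large fixed $\kappa$, the error is bounded in 3D denoising and grows polynomially with $p$ in 2D denoising and in tomography. For densely sampled 2D tomography it is $p/\kappa^2$ up to a logarithm.
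\end{abstract}

\section{Introduction}

A statistical reconstruction in transmission tomography has to decide how much of the detail suggested by the counts is real. Penalized likelihood methods leave this decision to a weight whose best value depends on the object. Kaganovsky et al.\ \cite{VARD} proposed variational automatic relevance determination (VARD) in order to make the decision from the data. VARD places a Gaussian prior on transform coefficients of the image and gives that prior as many free variances as there are pixels. These are fitted together with a Gaussian posterior that factorizes over the pixels. In the experiments of \cite{VARD}, one run was comparable to a hand-tuned penalized reconstruction. The analysis there concerns the optimization algorithm, and leaves open whether, and why, the resulting balance is statistically right.

There is a reason for doubt. When each coefficient has its own variance and there is no hyperprior, nothing seems to account for the number of coefficients being examined. We show that the factorization of the posterior does. It was adopted to save computation, but it adds a term to the objective that ties the variances together. This term is large enough to pay for a description of where the significant coefficients lie. As a result, the approximate method can be much more accurate than the exact method it approximates.

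\subsection{Model}
Let $D\in\{2,3\}$, let $N\ge4$ be a power of two, and divide $[0,N)^D$ into $p=N^D$ half-open unit cubes, called pixels. The counts $y_1,\dots,y_n$ are independent and follow Beer's law,
\begin{equation}
y_i\sim\text{Poisson}[\lambda_i(x^*)],\qquad \lambda_i(x)=\eta_i\exp(-\phi_i^Tx).
\end{equation}
Here $x^*\in\Reals_+^p$ is the true image, $\eta_i>0$ is known, and $\phi_i^T$ is the $i$th row of $\Phi\in\Reals_+^{n\times p}$. We write $\lambda_i=\lambda_i(x^*)$ and $\lambda_-=\min_i\lambda_i$. The Fisher information is $H=\Phi^T\text{Diag}(\lambda)\Phi$, with diagonal $h$. We assume that every pixel is seen, and put
\begin{equation}
h_-=\min_jh_j>0,\qquad h_+=\max_jh_j,\qquad \Lambda=h_+/h_-,\qquad \peff=(\tr H)^2/\tr(H^2).
\end{equation}

We consider two kinds of systems. In a \emph{ray system}, $\phi_{ij}$ is the length of the intersection of the $i$th of $n$ arbitrary straight lines with pixel $j$. Sparse-view and limited-angle scans are included. In the \emph{direct system}, $\Phi$ is the identity, and the problem is one of denoising. The support of a measurement has \emph{codimension} $d_\perp=D-1$ in the first case and $d_\perp=D$ in the second. For $M\ge2$ we set
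\begin{equation}\label{g}
g(M)=M\ \text{ if }d_\perp=1,\qquad g(M)=\log M\ \text{ if }d_\perp=2,\qquad g(M)=1\ \text{ if }d_\perp=3.
\end{equation}
This is the order of the expected number of visits to the origin in $M^2$ steps of a random walk in dimension $d_\perp$.

A line meets at most $DL$ pixels of a cube of side $L$. By the Cauchy--Schwarz inequality, both kinds of systems therefore satisfy
\begin{equation}\label{cube}
u^THu\le DL\,h_+\|u\|^2\quad\text{for every image $u$ supported in a cube of side $L$.}
\end{equation}
Hence $\peff\ge N^{D-1}/(D\Lambda)$ for every ray system. For the direct system, $\peff\ge p/\Lambda$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Let $d(j,j')$ be one plus the distance between the centers of two pixels. We call a ray system \emph{densely sampled} if $H_{jj'}\le Ch_+d(j,j')^{1-D}$, which is the decay of the backprojection kernel for complete data. Then $\peff\ge cp/(\Lambda^2\log p)$, and the logarithm is absent for $D=3$.

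\subsection{Background}
\subsubsection{Penalized Estimation}
Oracle inequalities are well understood for penalties that are designed as code lengths \cite{BC,BM}, including penalties on dyadic trees \cite{Donoho,KN}. For Gaussian denoising on a grid, Fan and Guan \cite{FG} show that the minimax risk over images with $s$ nonzero differences has order $s\log(ep/s)$. They attain it in polynomial time with an $\ell_0$ penalty whose weight depends on $p$ and $s$. H\"utter and Rigollet \cite{HR} analyze total variation with a weight that grows with $p$. The Green number used below is related to their inverse scaling factor. The penalty studied here, in contrast, was not designed as a code, and its weight need involve neither $p$ nor $s$.

\subsubsection{Automatic Relevance Determination (ARD)}
Exact ARD selects the prior variances by maximizing the marginal likelihood, or evidence \cite{Tipping}. Its stationary points and induced penalties are studied in \cite{FT,WRN}, and a large-system analysis for Gaussian matrices is given in \cite{XS}. Bayesian procedures usually adapt to sparsity through a hyperparameter shared by many coefficients \cite{JS,SB}. ARD has no such parameter. A variant of VARD with a Laplace prior on wavelet coefficients is proposed in \cite{LPO}.

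\subsubsection{Difficulties in Previous Analyses of Variational Methods}
Risk bounds for tempered variational posteriors \cite{AR} assume a fixed prior, whereas VARD fits $p$ parameters of the prior to the same counts. It is known that variational approximations bias hyperparameters \cite{TS} and can regularize \cite{NS}, and Zhang and Gao \cite{ZG} give an example in which a variational posterior converges faster than the exact one. Recently, Harvey, Pleiss and Hughes \cite{HPH} proved that a diagonal covariance lowers the updated signal-to-noise ratio in Gaussian regression with two scalar hyperparameters. These results do not say whether such a bias can control $p$ free variances.

\subsection{Contributions}
The following statements concern near-global minimizers of the tempered objective and the I-divergence loss, both defined in Sec.~\ref{sec_obj}. The upper bounds require $\lambda_-\ge C\log n$.
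\begin{enumerate}
\item We show that the factorization implies a hyperprior: a random dyadic partition for the Haar prior, and a gradient field on the log-variances for the difference prior (Propositions~\ref{prop_haar} and~\ref{prop_diff}).
\item For the Haar prior, we prove an oracle inequality for every ray system at temperature $\kappa\ge C\Lambda$ (Theorem~\ref{thm_main}). Under a mild dose condition it gives error of order $\kappa s\log(ep/s)$ for $s$ coefficients of bounded signal-to-noise ratio. For images with regular edges and bounded signal-to-noise ratio per pixel, the logarithm disappears (Corollary~\ref{cor_rates}).
\item For the periodic difference prior, we prove that temperature $C\Lambda g(N)$ suffices. We bound the high-flux error on a flat image from both sides as a function of $\kappa$. For bounded $\Lambda$, a temperature independent of $N$ keeps this error bounded if and only if $d_\perp=3$ (Corollary~\ref{cor_phase}).
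\item We prove that exact ARD with the Haar prior has high-flux error at least $c_\kappa\peff/2$ at every local maximum of the evidence, where $c_\kappa>0$ depends only on $\kappa$ (Theorem~\ref{thm_exact}).
\end{enumerate}

\subsection{Outline of the Paper}
Section~\ref{sec_vard} defines the estimator, and Sec.~\ref{sec_hidden} constructs the hidden hyperpriors. Upper bounds are proved in Sec.~\ref{sec_upper} and lower bounds in Sec.~\ref{sec_lower}. Section~\ref{sec_exact} compares VARD with exact ARD. Limitations and conclusions follow in Secs.~\ref{sec_limits}--\ref{sec_conc}. The more technical estimates are in the appendices.

\section{Tempered Variational ARD}\label{sec_vard}
\subsection{Priors}
The rows $\psi_l^T$ of the sparsifying matrix $\Psi$ are grouped into $p$ blocks $\Psi_k$ of at most three rows each. Row $l$ belongs to block $k(l)$, and each block has its own prior variance. Let $a_{kj}$ be the squared norm of the $j$th column of $\Psi_k$. We assume that $A=(a_{kj})$ is doubly stochastic. This holds in the following two cases.

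The \emph{difference prior} is the overcomplete prior of \cite[Sec.~6]{VARD}, taken with periodic boundary conditions. Its rows correspond to the edges $l$ of the pixel grid, with $\psi_l^Tx=\nabla_lx/\sqrt{2D}$, where $\nabla_lx$ is the difference across $l$. Block $k$ consists of the $D$ edges leaving pixel $k$ in the positive directions.

The \emph{Haar prior} uses the orthonormal Haar transform, with one row per block. It has one constant row and, for each dyadic cube $Q$ other than a pixel, $2^D-1$ rows that equal $\pm|Q|^{-1/2}$ on $Q$ and vanish elsewhere.

\subsection{Objective Function and Loss}\label{sec_obj}
Let $q=\mathcal N(m,\text{Diag}(v))$, and put $\sigma_k^2=(Av)_k$ and $\tau_i=\frac12\sum_j\phi_{ij}^2v_j$. After the prior variances are minimized out as in \cite[Sec.~5.1]{VARD}, the objective at temperature $\kappa\ge1$ is
\begin{align}
\cF(m,v)&=\sum_i\big[y_i\phi_i^Tm+\lambda_i(m)e^{\tau_i}\big]+\kappa\cR(m,v),\\
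2\cR(m,v)&=\underbrace{\sum_k\log\big(1+\|\Psi_km\|^2/\sigma_k^2\big)}_{\cS(m,v)}+\underbrace{\sum_k\log\sigma_k^2-\sum_j\log v_j}_{\cE(v)}.
\end{align}
The objective of \cite{VARD} is the case $\kappa=1$. Other temperatures amount to applying it to $y/\kappa$ and $\eta/\kappa$. The infimum need not be attained, since variances may tend to zero. We therefore call any measurable choice of $\hat m\succeq0$ and $\hat v\succ0$ with $\cF(\hat m,\hat v)\le\inf\cF+1$ a \emph{VARD solution}.

Let $I$ be the I-divergence, which here is the Kullback--Leibler divergence between the laws of the counts. With $t=\Phi(m-x^*)$ and $\rho(t)=e^{-t}-1+t$, we have $I(\lambda\|\lambda(m))=\sum_i\lambda_i\rho(t_i)$. Our loss is the posterior average
\begin{equation}\label{loss}
\cL(m,v)=\E_qI(\lambda\|\lambda(x))=\sum_i\lambda_i(e^{\tau_i-t_i}-1+t_i)=\tfrac12h^Tv+\sum_i\lambda_i\rho(t_i-\tau_i).
\end{equation}
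It dominates both $I(\lambda\|\lambda(m))$ and $\frac12h^Tv$. We write $\hat\cL=\cL(\hat m,\hat v)$. With $\varepsilon=\lambda-y$, and after dropping a term that does not depend on $(m,v)$,
\begin{equation}\label{split}
\cF(m,v)=\cL(m,v)-\varepsilon^T\Phi(m-x^*)+\kappa\cR(m,v).
\end{equation}
We use this normalization from now on. We also need $\chi(t)=\min(|t|,t^2)$, which satisfies
\begin{equation}\label{chi}
\chi(t)\le e\rho(t),\qquad \chi(t+t')\le4\chi(t)+4\chi(t').
\end{equation}

\begin{lemma}\label{lem_basic}
(a) $\cE(v)=\sum_{k,j}a_{kj}\,\rho(\log(\sigma_k^2/v_j))\ge0$, and $\cE(v)=0$ for constant $v$.

(b) For $\theta>0$, $\cE(\theta v)=\cE(v)$ and $\cR(\theta m,\theta^2v)=\cR(m,v)$. For $\theta\ge1$, $\cS(m,v/\theta)\le\theta\cS(m,v)$.

(c) $\cE(v+w)\le\cE(v)+\cE(w)$ and $\cR(m-x,v+w)\le\cR(m,v)+\cR(x,w)$.
\end{lemma}
\begin{proof}
Part (a) follows from double stochasticity, and (b) from the concavity of the logarithm. Each term in (a) is a nonnegative convex function of $v_j/(Av)_k$. The ratio for $v+w$ lies between the ratios for $v$ and for $w$, which proves the first claim in (c). The second follows from $\|\mu-\mu'\|^2/(a+a')\le\|\mu\|^2/a+\|\mu'\|^2/a'$ and the subadditivity of $\log(1+\cdot)$.
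\end{proof}

\subsection{Discussion}
If $\Psi$ is the identity, then $\cE=0$ and the penalty treats every coefficient separately. For the two priors above, $\cE$ penalizes variation of $\log v$. To fit one coefficient in a region of very small variances, VARD must either pay a large logarithm in $\cS$, or raise $v$ locally and pay through $\cE$, or raise $v$ over a large region and pay through $h^Tv$. The next section shows that these costs together bound the information needed to locate the coefficient.

\section{The Hidden Hyperprior}\label{sec_hidden}
\subsection{Definitions}
For $\omega\succeq0$ and $V\succ0$, let $J(\omega,V)=\sum_j\omega_j\log(1+\omega_j/V_j)$. Separating the indices with $\omega_j\le V_j$ from the others gives
\begin{equation}\label{mass}
\|\omega\|_1\le\|V\|_1+2J(\omega,V).
\end{equation}

\begin{definition}\label{def_hyper}
Let $K,B,r\ge1$. A probability measure $\Pi$ on $(0,\infty)^p$ is a $(K,B,r)$-hyperprior for $A$ if, for all $\omega\succeq0$ and $V\succ0$, there is a random vector $\tilde V$ whose law $\Xi$ satisfies
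\begin{equation}\label{hyper}
\KL[\Xi\|\Pi]+\E\Big[\sum_j\omega_j\log\frac{V_j}{\tilde V_j}+\|\tilde V\|_1\Big]\le K\cE(V)+B\big[J(\omega,V)+\|V\|_1+r\big].
\end{equation}
\end{definition}
\noindent Remark: $V$ is a variance map in units of the noise, and $\omega$ marks where coefficients are active. The definition asks for a cheaply described substitute $\tilde V$ that has moderate total mass and is not too small where $\omega$ is concentrated.

\begin{definition}\label{def_green}
A synthesis of order $r$ consists of a subspace $\mathcal W$ of dimension at most $r$ and images $b_l$ such that $u-\sum_l(\psi_l^Tu)b_l\in\mathcal W$ for all $u$. It has Green number at most $G>0$ if
\begin{equation}
\sum_la_{k(l)j}\,b_l^THb_l\le Gh_-\qquad\text{for all }j.
\end{equation}
\end{definition}

\subsection{The Haar Prior}
\begin{proposition}\label{prop_haar}
The Haar prior has a $(C,C,1)$-hyperprior. For direct and ray systems it has a synthesis of order $1$ with Green number at most $C\Lambda$.
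\end{proposition}
\begin{proof}
Take $b_l=\psi_l$ and $\mathcal W=\{0\}$. By \eqref{cube}, the sum in Definition~\ref{def_green} is at most $Ch_+\sum_LL^{1-D}\le Ch_+$, where $L$ runs over the powers of two.

To draw from $\Pi$, start with the whole image and split each cube other than a pixel into its $2^D$ children with probability $1/2$, recursively. Give each cell $P$ of the resulting partition an independent integer $n_P\ge1$ with probability $2^{-n_P}$, and set $\tilde V=n_P/|P|$ on $P$.

Fix $\omega$ and $V$, and put $Y=\cE(V)+J(\omega,V)+\|V\|_1$. Below, $Q$ ranges over the dyadic cubes other than pixels, and $\omega(Q)=\sum_{j\in Q}\omega_j$. Let $\theta_Q^\omega$ be the vector of fractions of $\omega(Q)$ carried by the children of $Q$, and let $\theta^0$ be the uniform vector. We set $\theta_Q^\omega=\theta^0$ if $\omega(Q)=0$. For a row belonging to $Q$, $(AV)_k$ is the average $\bar V_Q$ of $V$ over $Q$. Telescoping gives
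\begin{equation}\label{tree}
\cE(V)=\sum_Q\sum_{Q'\text{ child of }Q}\log\frac{\bar V_Q}{\bar V_{Q'}}=2^D\sum_Q\KL[\theta^0\|\theta_Q^V].
\end{equation}
By the chain rule for relative entropy,
\[
\sum_Q\omega(Q)\KL[\theta_Q^\omega\|\theta_Q^V]=\sum_j\omega_j\log\frac{\omega_j}{V_j}+\|\omega\|_1\log\frac{\|V\|_1}{\|\omega\|_1}\le J(\omega,V)+\|V\|_1.
\]
Put $\delta_Q=\|\theta_Q^\omega-\theta^0\|_1$. The triangle inequality and Pinsker's inequality now give
\begin{equation}\label{delta}
\sum_Q\min(\omega(Q),1)\,\delta_Q^2\le4Y.
\end{equation}

We next bound the size of $\cT=\{Q:\omega(Q)\ge1\}$. By \eqref{delta}, at most $CY$ of its members have $\delta_Q\ge2^{-D-1}$. Each child of any other member has mass at least $2^{-D-1}$. Such a member is thus a branching node of the tree of all dyadic cubes with at least that mass. That tree has at most $2^{D+1}\|\omega\|_1$ leaves, since its leaves are disjoint. Hence $|\cT|\le CY$ by \eqref{mass}.

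Split exactly the cubes in $\cT$, take $n_P=\lfloor\omega(P)\rfloor+1$, and let $\Xi$ be the point mass at the resulting $\tilde V$. There are at most $1+2^D|\cT|$ cells, so $\KL[\Xi\|\Pi]$ and $\|\tilde V\|_1$ are at most $C(Y+1)$. Every $Q$ contained in a cell $P$ has $\omega(Q)<1$. Using the chain rule again and bounding relative entropy by the chi-square divergence, we get
\[
\sum_{j\in P}\omega_j\log\frac{\omega_j}{\tilde V_j}=\omega(P)\log\frac{\omega(P)}{n_P}+\sum_{Q\subseteq P}\omega(Q)\KL[\theta_Q^\omega\|\theta^0]\le2^D\sum_{Q\subseteq P}\omega(Q)\delta_Q^2.
\]
By \eqref{delta}, the sum over the cells is at most $CY$. Adding $\sum_j\omega_j\log(V_j/\omega_j)\le\|V\|_1$ proves \eqref{hyper}.
\end{proof}
\noindent Remark: by \eqref{tree}, $e^{-\cE}$ is proportional to a product of Dirichlet densities for the fractions $\theta_Q^V$. This is the form of a P\'olya tree prior \cite{Lavine}.

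\subsection{The Difference Prior}
Fix a power of two $M$ with $2\le M\le N$, and let $Q(j)$ be the dyadic cube of side $M$ containing pixel $j$. We use a standard construction of flows of small energy (see \cite{LP} for background). The estimates are proved in Appendix~\ref{apx_flow}.

\begin{lemma}\label{lem_flow}
There are numbers $f_{jl}$ such that, for every image $u$,
\begin{equation}\label{flow}
u_j-\bar u_{Q(j)}=\sum_lf_{jl}\nabla_lu.
\end{equation}
For direct and ray systems they satisfy $\sum_lf_{jl}^2\le Cg(M)$ and $f_l^THf_l\le Ch_+g(M)$, where $f_l=(f_{jl})_j$.
\end{lemma}

\begin{proposition}\label{prop_diff}
Let $r=p/M^D$. For direct and ray systems, the difference prior has a $(Cg(M),C,r)$-hyperprior and a synthesis of order $r$ with Green number at most $C\Lambda g(M)$.
\end{proposition}
\begin{proof}
Take $b_l=\sqrt{2D}f_l$, and let $\mathcal W$ consist of the images that are constant on each dyadic cube of side $M$. The claim about the synthesis follows from Lemma~\ref{lem_flow}.

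Put $\beta=2\max(1,\max_j\sum_lf_{jl}^2)$. Let $\xi_l$ be independent with density proportional to $\cosh^{-\beta}$, and let $U_j=\sum_lf_{jl}\xi_l$. For $a^2\le\beta/2$, the beta integral and the product formula for the Gamma function give
\[
\E e^{a\xi_l}=\frac{\Gamma(\frac{\beta+a}2)\Gamma(\frac{\beta-a}2)}{\Gamma(\frac\beta2)^2}=\prod_{i\ge0}\Big(1-\frac{a^2}{(\beta+2i)^2}\Big)^{-1}\le e^{2a^2/\beta}.
\]
Thus $\E U_j=0$ and $\E e^{U_j}\le e$. Give each cube $Q$ of side $M$ an independent integer $n_Q\ge1$ with probability $2^{-n_Q}$. Let $\Pi$ be the law of
\[
\tilde V_j=n_{Q(j)}e^{U_j}\Big/\sum_{j'\in Q(j)}e^{U_{j'}}.
\]

Given $V$, define $\Xi$ by fixing $n_Q=\lceil eV(Q)\rceil$ and shifting each $\xi_l$ by $\nabla_l\log V$. By \eqref{flow}, the shift replaces $e^{U_j}$ with $V_je^{U_j}$ in the last display. Jensen's inequality yields
\[
\E\log(V_j/\tilde V_j)\le\log\big(eV(Q(j))/n_{Q(j)}\big)\le0.
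\]
Moreover, $\|\tilde V\|_1=\sum_Qn_Q\le e\|V\|_1+r$. By the symmetry of $\xi_l$, a shift by $a$ has relative entropy
\[
\frac\beta2\E\log\frac{\cosh(\xi_l+a)\cosh(\xi_l-a)}{\cosh^2\xi_l}=\frac\beta2\E\log\Big(1+\frac{\sinh^2a}{\cosh^2\xi_l}\Big)\le\beta\log\cosh a\le\beta\chi(a).
\]
If edge $l$ leads from $k$ to $j$, then $\nabla_l\log V=\log((AV)_k/V_k)-\log((AV)_k/V_j)$, and both $a_{kk}$ and $a_{kj}$ are at least $1/(2D)$. So $\sum_l\chi(\nabla_l\log V)\le C\cE(V)$ by \eqref{chi} and Lemma~\ref{lem_basic}(a). The data processing inequality gives $\KL[\Xi\|\Pi]\le C\beta\cE(V)+\sum_Qn_Q$, and \eqref{hyper} follows.
\end{proof}

\section{Risk Analysis}\label{sec_upper}
In Secs.~\ref{sec_code}--\ref{sec_noise} the system matrix is arbitrary. We assume a $(K,B,r)$-hyperprior and a synthesis of order $r$ with Green number at most $G$, and we allow $C$ to depend on $B$. On $\Reals^n$ we use the norm $\|t\|_\lambda^2=\sum_i\lambda_it_i^2$.

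\subsection{The Penalty as a Code Length}\label{sec_code}
The use of unbiased random rounding to turn a continuous penalty into a code length goes back to Maurey's sampling argument and to Barron and Luo \cite{BL}.

\begin{lemma}\label{lem_code}
There is a nonrandom discrete probability measure $\Pi^*$ on $\Reals^n$ with the following property. For all $u$ and $v\succ0$, there is a finitely supported random vector $\tilde t$ with mean $t=\Phi u$ such that
\[
\E\|\tilde t-t\|_\lambda^2+\KL[\tilde t\,\|\Pi^*]\le C\big[\cS(u,v)+K\cE(v)+G\,h^Tv+r+r\log(1+\|t\|_\lambda^2/r)\big].
\]
\end{lemma}
\begin{proof}
Put $\alpha_l^2=b_l^THb_l$, discard the rows with $\alpha_l=0$, and let $\nu_l=\alpha_l\psi_l^Tu$. Let $o_l$ be the component of $\Phi b_l/\alpha_l$ orthogonal to $\Phi\mathcal W$, and let $(o_i')$ be an orthonormal basis of $\Phi\mathcal W$. Then $\|o_l\|_\lambda\le1$ and
\[
t=\sum_l\nu_lo_l+\sum_i\nu_i'o_i',\qquad\sum_i\nu_i'^2\le\|t\|_\lambda^2.
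\]
Round the coefficients independently and without bias to adjacent integers $Z_l$ and $Z_i'$, and let $\tilde t$ be the resulting vector. With $\pi_l=\Pr(Z_l\ne0)=\min(|\nu_l|,1)$, we have $\E\|\tilde t-t\|_\lambda^2\le\|\pi\|_1+r$.

For $\gamma>0$, let $P_\gamma$ be the law on the integers with mass $1/(1+\gamma)$ at zero and mass $\gamma/[2(1+\gamma)|i|(|i|+1)]$ at $i\ne0$. The entropy of $Z_l$ is at least $-\pi_l\log\pi_l$, and $|Z_l|\le|\nu_l|+1$. Therefore
\begin{equation}\label{one}
\KL[Z_l\|P_\gamma]\le\gamma+\pi_l\log(\pi_l/\gamma)+3\pi_l+\log(1+\nu_l^2).
\end{equation}
Put $\theta_{jl}=\alpha_l^2a_{k(l)j}/(Gh_-)$, so that $\sum_l\theta_{jl}\le1$. To draw from $\Pi^*$, draw $\tilde V$ from $\Pi$ and set $\tilde\gamma_l=\sum_j\theta_{jl}\tilde V_j$. Then draw, independently, the coefficient of $o_l$ from $P_{\tilde\gamma_l}$ and that of $o_i'$ from $P_1$.

Let $V=Gh_-v$ and $\gamma_l=\sum_j\theta_{jl}V_j=\alpha_l^2\sigma_{k(l)}^2$. Then $\|\gamma\|_1\le\|V\|_1\le G\,h^Tv$. Also $\nu_l^2=\gamma_l\zeta_l$, where $\zeta_l=(\psi_l^Tu)^2/\sigma_{k(l)}^2$. Since $\pi_l\le1$ and $\pi_l^2\le\nu_l^2$,
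\begin{equation}\label{key}
J(\pi,\gamma)\le\sum_l\log(1+\pi_l^2/\gamma_l)\le\sum_l\log(1+\zeta_l)\le3\cS(u,v).
\end{equation}
It follows from \eqref{mass} and $\log(1+\nu_l^2)\le\gamma_l+\log(1+\zeta_l)$ that both $\|\pi\|_1$ and $\sum_l\log(1+\nu_l^2)$ are at most $\|V\|_1+6\cS(u,v)$.

Now put $\omega_j=V_j\sum_l\theta_{jl}\pi_l/\gamma_l$. Jensen's inequality, applied to $-\log$ and to the convex function $x\log(1+x)$, which vanishes at zero, gives
\[
\sum_l\pi_l\log\frac{\gamma_l}{\tilde\gamma_l}\le\sum_j\omega_j\log\frac{V_j}{\tilde V_j},\qquad J(\omega,V)\le J(\pi,\gamma).
\]
Consequently,
\begin{equation}\label{transfer}
\sum_l\Big[\tilde\gamma_l+\pi_l\log\frac{\pi_l}{\tilde\gamma_l}\Big]\le\|\tilde V\|_1+J(\pi,\gamma)+\sum_j\omega_j\log\frac{V_j}{\tilde V_j}.
\end{equation}
Take $\Xi$ from Definition~\ref{def_hyper} for this pair $(\omega,V)$. By data processing,
\[
\KL[\tilde t\,\|\Pi^*]\le\KL[\Xi\|\Pi]+\E_\Xi\sum_l\KL[Z_l\|P_{\tilde\gamma_l}]+\sum_i\KL[Z_i'\|P_1].
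\]
The first two terms are bounded as required by \eqref{one}--\eqref{transfer}, \eqref{hyper} and $\cE(V)=\cE(v)$. The third is at most $4r+r\log(1+\|t\|_\lambda^2/r)$, by \eqref{one} and concavity.
\end{proof}

\subsection{Control of the Poisson Noise}\label{sec_noise}
Put $X(u)=\sum_i\lambda_i\chi(\phi_i^Tu)$ and $\bar r=r\log(2+r/\lambda_-)$. Fix $z>0$. From now on, \emph{with high probability} means with probability at least
\begin{equation}\label{prob}
1-e^{-z}-2ne^{-c\lambda_-}.
\end{equation}
We may assume $\lambda_-\ge1$, since otherwise \eqref{prob} is negative. The next proof uses the PAC-Bayesian change of measure \cite{Catoni}.

\begin{lemma}\label{lem_noise}
With high probability, for all $\kappa\ge C(G+K)$, all $u$ and all $v\succ0$,
\begin{equation}\label{noise}
\varepsilon^T\Phi u\le\frac{X(u)}{16e}+\frac{h^Tv}8+\frac\kappa2\cR(u,v)+C(\bar r+z).
\end{equation}
\end{lemma}
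\begin{proof}
Let $\theta=1/(64e)$. For $|a|\le1$ we have $\E e^{a\varepsilon_i}=e^{\lambda_i\rho(a)}\le e^{\lambda_ia^2}$. By Chernoff's bound, $|\varepsilon_i|\le\theta\lambda_i$ for all $i$ outside an event of probability $2ne^{-\theta^2\lambda_-/4}$. By Markov's inequality, outside an event of probability $e^{-z}$,
\[
\int\exp\Big(\theta\sum_i\varepsilon_i\tanh t_i'-\theta^2\sum_i\lambda_i\tanh^2t_i'\Big)d\Pi^*(t')\le e^z.
\]
The variational formula for relative entropy then gives, for every finitely supported $\tilde t$,
\[
\sum_i\varepsilon_i\E\tanh\tilde t_i\le\theta\sum_i\lambda_i\E\tanh^2\tilde t_i+\theta^{-1}\big(\KL[\tilde t\,\|\Pi^*]+z\big),
\]
where the expectations are over $\tilde t$ only. Suppose that $\tilde t$ has mean $t=\Phi u$. The first two derivatives of $\tanh$ are bounded by one, so
\[
|\tanh t_i-\E\tanh\tilde t_i|\le\tfrac12\text{Var}\,\tilde t_i,\qquad\E\tanh^2\tilde t_i\le2\chi(t_i)+2\text{Var}\,\tilde t_i.
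\]
Together with $|t_i-\tanh t_i|\le\chi(t_i)$ and $|\varepsilon_i|\le\theta\lambda_i$, this yields
\[
\varepsilon^Tt\le3\theta X(u)+3\theta\,\E\|\tilde t-t\|_\lambda^2+\theta^{-1}\big(\KL[\tilde t\,\|\Pi^*]+z\big).
\]

Apply Lemma~\ref{lem_code} to $(u,v/a)$ with $a\ge1$. By Lemma~\ref{lem_basic}(b), there is a constant $C'$, depending only on $B$, such that
\[
\varepsilon^Tt\le3\theta X+C'\big[a\cS(u,v)+K\cE(v)+G\,h^Tv/a+r+r\log(1+\|t\|_\lambda^2/r)+z\big].
\]
Choose $a=\max(1,8C'G)$. If $\kappa\ge4C'\max(a,K)$, the first three terms in the bracket contribute at most $\kappa\cR/2+h^Tv/8$. Finally, separating the indices with $|t_i|\le1$ from the others gives
\begin{equation}\label{quad}
\|t\|_\lambda^2\le X+X^2/\lambda_-.
\end{equation}
Hence
\[
C'r\log(1+\|t\|_\lambda^2/r)\le2C'r\log(1+X/r)+C'r\log(1+r/\lambda_-)\le\theta X+C\bar r.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_gen}
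On the event of Lemma~\ref{lem_noise}, for all $\kappa\ge C(G+K)$, all $m,x\in\Reals^p$ and all $v,w\succ0$,
\begin{equation}\label{general}
\cL(m,v)\le3\big[\cL(x,w)+\kappa\cR(x,w)\big]+2\big[\cF(m,v)-\cF(x,w)\big]+C(\bar r+z).
\end{equation}
\end{theorem}
\begin{proof}
Write $Y$ and $Y'$ for the values of $\cL+\kappa\cR$ at $(m,v)$ and $(x,w)$. Apply \eqref{noise} to $(m-x,v+w)$. By \eqref{loss}, \eqref{chi} and Lemma~\ref{lem_basic}(c),
\[
\varepsilon^T\Phi(m-x)\le\tfrac12(Y+Y')+C(\bar r+z).
\]
By \eqref{split}, $\cF(m,v)-\cF(x,w)\ge\frac12Y-\frac32Y'-C(\bar r+z)$. The claim follows because $\cR\ge0$.
\end{proof}

\subsection{Oracle Inequalities}
We can now state the main upper bound. Define
\[
\mathcal O=\inf_{x\succeq0,\,w\succ0}\big[\cL(x,w)+\kappa\cR(x,w)\big].
\]
This is the best tradeoff between error and penalty available to an oracle that knows $x^*$.

\begin{theorem}[Oracle Inequality]\label{thm_main}
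Consider the direct system or any ray system.

(a) For the Haar prior, with high probability, every VARD solution at any temperature $\kappa\ge C\Lambda$ satisfies
\[
\hat\cL\le3\mathcal O+C(1+z).
\]

(b) For the difference prior, fix a power of two $M\in[2,N]$ and let $r=p/M^D$. With high probability, every VARD solution at any temperature $\kappa\ge C\Lambda g(M)$ satisfies
\[
\hat\cL\le3\mathcal O+Cr\log(2+r/\lambda_-)+Cz.
\]
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm_gen} with Proposition~\ref{prop_haar} or Proposition~\ref{prop_diff}.
\end{proof}
\noindent Remark: the temperature can be set without knowing the object. On the event of Lemma~\ref{lem_noise}, the backprojection $\sum_iy_i\phi_{ij}^2$ is within one percent of $h_j$ for every $j$, so it determines $\Lambda$ up to a small factor.

\begin{corollary}\label{cor_rates}
Consider case (a) of Theorem~\ref{thm_main}, or case (b) with $M=N$. Assume $\max_i\|\phi_i\|^2\le h_+$, which holds if $h_+\ge DN$. With high probability, the following bounds hold for all $1\le s\le p$.

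(a) If $x\succeq0$ has at most $s$ nonzero blocks $\Psi_kx$, each of norm at most $a$, then
\[
\hat\cL\le C\big[I(\lambda\|\lambda(x))+\kappa s\log(2+a^2h_+\,p/s)+z\big].
\]

(b) If $H$ is invertible and $x^*$ has at most $s$ nonzero blocks, of any size, then
\[
\hat\cL\le C\Big[\kappa s\log\frac{\kappa\Lambda^*p}{\min(s,\lambda_-)}+z\Big],\qquad\Lambda^*=h_+\|H^{-1}\|.
\]

(c) Suppose that the prior is the Haar prior and $\|x^*\|_\infty\le a$. Suppose also that, for each $L$, $x^*$ is nonconstant on at most $B_0(N/L)^{D-1}$ dyadic cubes of side $L$, where $B_0\ge1$. Then
\[
\hat\cL\le C\big[\kappa B_0N^{D-1}\log(2+a^2h_+)+z\big].
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{apx_rates}.
\end{proof}
\noindent Remark 1: for the direct system, $\Lambda^*=\Lambda$. If $\Lambda$ is bounded and $\lambda_-\ge s$, part (b) gives the order $s\log(ep/s)$ for the 3D difference prior at a constant temperature. This is the minimax order in the Gaussian version of the problem \cite{FG}. Here it is reached by a nearest-neighbor energy whose coefficients depend on neither $p$ nor $s$.

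\noindent Remark 2: part (c) covers piecewise constant objects with Lipschitz boundaries. These can have $s\asymp N^{D-1}$ nonzero coefficients. For bounded $a^2h_+$ and $\kappa$, the bound is then of order $s$, below $s\log(ep/s)$. The hidden hyperprior makes clustered coefficients cheaper than scattered ones.

\section{Lower Bounds and the Recurrence Dichotomy}\label{sec_lower}
\subsection{Definitions}
In the \emph{high-flux limit} we fix $\Phi$, $x^*$ and $\kappa$, multiply all $\eta_i$ by $\vartheta$, and let $\vartheta\to\infty$. This leaves $\Lambda$, $\Lambda^*$ and $\peff$ unchanged. For a loss $Y_\vartheta\ge0$, define
\[
\lrisk(Y)=\sup_{\ell>0}\liminf_{\vartheta\to\infty}\E\min(Y_\vartheta,\ell),
\]
and define $\urisk$ in the same way with $\limsup$.

The vector $\varepsilon/\sqrt\vartheta$ converges in law to a centered Gaussian vector with the same covariance. Along any sequence $\vartheta\to\infty$, we may take this convergence to be almost sure, by Skorokhod's representation. By Fatou's lemma, it then suffices to prove pathwise lower bounds along subsequences on which the loss stays bounded.

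\subsection{Necessity of the Temperature}
For the difference prior and an integer $M\ge2$, let
\begin{equation}\label{T}
T=(\Psi^T\Psi+M^{-2}\text{Id})^{-1},\qquad\mathcal G=\tr(HT)/\tr H.
\end{equation}
The matrix $T$ is the Green function of a random walk killed at rate $M^{-2}$. Thus $\mathcal G$ measures the time that a walk started on the support of a measurement spends on that support.

\begin{lemma}\label{lem_walk}
For direct and ray systems, $\mathcal G\ge cg(M)$ whenever $2\le M\le N/(12\Lambda)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx_walk}.
\end{proof}

\begin{theorem}\label{thm_lower}
Consider the difference prior, a direct or ray system, and a constant image $x^*\succ0$. Let $M$ be an integer with $2\le M\le N/(12\Lambda)$ and $\kappa\le cg(M)$. Put $\Delta_0=c\,\peff\,g(M)^2/M^4$. Then every VARD solution satisfies
\[
\lrisk(\hat\cL)\ge\frac{\Delta_0}2-1,\qquad\lrisk\big(I(\lambda\|\lambda(\hat m))\big)\ge\frac{(\Delta_0-1)_+^2}{2p}.
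\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_walk}, we can choose $c$ so that $\kappa\le\mathcal G/4$. We test the objective at $m=x^*+u$ and constant variance $v_0$, where
\[
u=aT\Phi^T\varepsilon,\qquad v_0=\frac{a\mathcal G}2,\qquad a=\frac{\mathcal G\tr H}{2M^4\tr(H^2)}.
\]
Here $u=O(\vartheta^{-1/2})$ and $v_0=O(\vartheta^{-1})$, so this point is eventually feasible. Since $\Psi x^*=0$ and $\cE$ vanishes on constants, we have $\cR\le\|\Psi u\|^2/(2v_0)$. Expanding \eqref{split} gives $\inf\cF\le-\Delta+o(1)$, where $\Delta$ is the limit of
\[
\varepsilon^T\Phi u-\tfrac12u^THu-\tfrac12v_0\tr H-\kappa\|\Psi u\|^2/(2v_0).
\]
This expression is a fixed quadratic polynomial in $\varepsilon/\sqrt\vartheta$. The covariance of $\Phi^T\varepsilon$ is $H$. Moreover, $T\Psi^T\Psi T\preceq T$ and $\tr(HTHT)\le M^4\tr(H^2)$. Hence
\[
\E\Delta\ge a\Big(\mathcal G-\frac{\mathcal G}4-\kappa\Big)\tr H-\frac{a^2M^4}2\tr(H^2)\ge\frac{\mathcal G^2\peff}{8M^4}\ge\Delta_0.
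\]
With $\hat u=\hat m-x^*$, the definition of a VARD solution gives
\begin{equation}\label{gain}
\varepsilon^T\Phi\hat u\ge\hat\cL+\kappa\cR(\hat u,\hat v)+\Delta-1-o(1).
\end{equation}

Suppose that $\hat\cL$ stays bounded along a subsequence. By \eqref{loss}, $\hat v\to0$, $\Phi\hat u\to0$ and $\|\Phi\hat u\|_\lambda=O(1)$. So $\varepsilon^T\Phi\hat u$ is bounded, and \eqref{gain} shows that $\cR(\hat u,\hat v)$ is bounded too. Since $\hat v\to0$, this forces $\Psi\hat u\to0$. The kernel of $\Psi$ consists of the constants, on which $\Phi$ is injective, so $\hat u\to0$.

The point $(x^*+2\hat u,4\hat v)$ is therefore eventually feasible. It has the same penalty as $(\hat m,\hat v)$ by Lemma~\ref{lem_basic}(b), and its loss is $4\hat\cL+o(1)$ by \eqref{loss}. Comparing the two objective values gives $\varepsilon^T\Phi\hat u\le3\hat\cL+1+o(1)$. With \eqref{gain}, we obtain $\hat\cL\ge\Delta/2-1-o(1)$, which proves the first bound.

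If $I(\lambda\|\lambda(\hat m))$ stays bounded, it equals $\frac12\|\Phi\hat u\|_\lambda^2+o(1)$. Project $(\varepsilon_i/\lambda_i)_i$ orthogonally onto the range of $\Phi$. The squared norm of the projection converges to a chi-square variable $Z$ with at most $p$ degrees of freedom. By \eqref{gain} and the Cauchy--Schwarz inequality, $\liminf I\ge(\Delta-1)_+^2/(2Z)$. The second bound follows from $\E[(\Delta-1)_+^2/Z]\ge(\E(\Delta-1)_+)^2/\E Z$.
\end{proof}

\begin{corollary}[Recurrence Dichotomy]\label{cor_phase}
Consider the difference prior, a direct or ray system, and a constant image $x^*\succ0$. Let the constants depend only on an upper bound for $\Lambda$. Both $\lrisk(\hat\cL)$ and $\urisk(\hat\cL)$ obey the following bounds. The lower bounds hold for all $\kappa\ge1$, and the upper bounds for all $\kappa\ge C$.
\[
\begin{array}{c|l|c|c}
d_\perp&\text{system}&\text{lower bound}&\text{upper bound}\\\hline
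3&\text{direct, }D=3&0&C\\
2&\text{direct, }D=2\text{, or rays, }D=3&c\,\peff\,e^{-C\kappa}-1&C(1+p\,e^{-c\kappa})\\
1&\text{rays, }D=2&c\,\peff/\kappa^2-1&C(1+p/\kappa^2)
\end{array}
\]
In particular, if $N\to\infty$ with $\Lambda$ bounded, some fixed temperature keeps the risk bounded if and only if $d_\perp=3$. For $d_\perp=2$, the temperature required has exact order $\log p$.
\end{corollary}
\begin{proof}
Here $\mathcal O=0$, as is seen by taking $x=x^*$ and a constant $w\to0$. For the upper bounds, apply Theorem~\ref{thm_main}(b) with the largest admissible $M$, let $\vartheta\to\infty$, and integrate over $z$. For the lower bounds, apply Theorem~\ref{thm_lower} with $M=\lceil e^{C\kappa}\rceil$ or $M=\lceil C\kappa\rceil$. If this $M$ exceeds $N/(12\Lambda)$, the stated lower bound is nonpositive for suitable constants, because $\peff\le p$. The last two claims follow from $\peff\ge cN^{D-1}$.
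\end{proof}

\section{Comparison to Exact ARD and a Different Perspective}\label{sec_exact}
\subsection{Exact Evidence Maximization}
Let $\Psi$ be orthogonal, and give $x$ the prior $\mathcal N(0,\Psi^T\text{Diag}(\gamma)\Psi)$. The tempered evidence $Z(\gamma)$ is the prior mean of $p(y|x)^{1/\kappa}$. Exact ARD chooses a local maximizer of $Z$ on $[0,\infty)^p$ and reports the exact tempered posterior. Its loss $\cL_{\rm ex}$ is the posterior mean of $I(\lambda\|\lambda(x))$, as in \eqref{loss}. If some count is zero the choice may be arbitrary, since that event is negligible in the high-flux limit.

\begin{theorem}\label{thm_exact}
Let $c_\kappa=\E(|\zeta|-\sqrt\kappa)_+^2$, where $\zeta$ is standard normal. For every $\Phi$, every $x^*$ and every measurable choice of local maximizer,
\[
\lrisk(\cL_{\rm ex})\ge c_\kappa\,\peff/2.
\]
\end{theorem}
\begin{proof}
We start from a Poisson version of the stationarity condition in \cite{FT}. The function $p(y|x)^{1/\kappa}$ has bounded derivatives of every order. By the heat equation, the right derivative of $Z$ in $\gamma_k$ is half the prior mean of the second derivative of this function along $\psi_k$. At a local maximizer it is nonpositive. Put $W=\Phi\Psi^T$, and let $\bar\lambda$ be the posterior mean of $\lambda(x)$. Using Jensen's inequality, we get
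\begin{equation}\label{kkt}
\Big(\sum_iW_{ik}(y_i-\bar\lambda_i)\Big)^2\le\E_{\rm post}\Big(\sum_iW_{ik}(y_i-\lambda_i(x))\Big)^2\le\kappa\sum_iW_{ik}^2\bar\lambda_i.
\end{equation}
By convexity, $\cL_{\rm ex}\ge I(\lambda\|\bar\lambda)$.

Write $\lambda=\vartheta\lambda^\circ$ and $H'=W^T\text{Diag}(\lambda^\circ)W=\Psi H\Psi^T/\vartheta$. Let $\xi\sim\mathcal N(0,H')$ be the limit of $W^T\varepsilon/\sqrt\vartheta$. If the loss stays bounded, then along a further subsequence $(\lambda-\bar\lambda)/\sqrt\vartheta$ converges to some $\delta$, and $I(\lambda\|\bar\lambda)\to\frac12\sum_i\delta_i^2/\lambda_i^\circ$. In the limit, \eqref{kkt} becomes
\[
|\xi_k-(W^T\delta)_k|\le\sqrt{\kappa H'_{kk}}.
\]
Put $b_k=\text{sign}(\xi_k)(|\xi_k|-\sqrt{\kappa H'_{kk}})_+$. Then $\delta^TWb\ge\|b\|^2$, so for every $a>0$,
\[
\tfrac12\sum_i\delta_i^2/\lambda_i^\circ\ge a\|b\|^2-\tfrac12a^2\,b^TH'b.
\]
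We have $\E b_k=0$ and $\E b_k^2=c_\kappa H'_{kk}$. Gebelein's inequality \cite{Gebelein} states that square-integrable functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. It gives $|\E b_kb_{k'}|\le c_\kappa|H'_{kk'}|$. The right-hand side above therefore has mean at least $c_\kappa[a\tr H'-\frac12a^2\tr(H'^2)]$. Choose $a=\tr H'/\tr(H'^2)$.
\end{proof}
\noindent Remark: take the Haar prior, a ray system with bounded $\Lambda$, and a fixed $\kappa\ge C\Lambda$. The high-flux risk of VARD is bounded for $x^*=0$. It is at most $C\kappa s\log(\kappa\Lambda^*p/s)$ for an $s$-sparse image when $H$ is invertible. For the same prior, temperature and image, the risk of exact ARD is at least of order $N^{D-1}$, and at least of order $p/\log p$ under dense sampling. Our upper bounds do not use the constraint $m\succeq0$, so the improvement comes from restricting the posterior.

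\subsection{A Geometric View of the Penalty}
Represent pixel $j$ by the point $m_j+\mathrm i\sqrt{v_j}$ of the hyperbolic upper half-plane. The distance $\delta_{jk}$ between two such points satisfies
\[
\log\cosh\delta_{jk}=\log\big[(m_j-m_k)^2+v_j+v_k\big]-\tfrac12\log(4v_jv_k).
\]
The right-hand side has the form of the VARD penalty for a single edge. The penalty can thus be viewed as a smoothed total variation of an image with values in the hyperbolic plane, and the scale invariance in Lemma~\ref{lem_basic}(b) corresponds to an isometry of that plane. A related hyperbolic field is known to order in three dimensions \cite{SZ}. This analogy is not used in our proofs.

\section{Model Limitations}\label{sec_limits}
The objective is not convex, and we do not prove that the algorithm of \cite{VARD}, or any efficient algorithm, finds a VARD solution. Inequality \eqref{general} applies to every iterate, but it contains that iterate's excess objective value.

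Our constants are large and have not been optimized. The upper bounds do not cover $\kappa=1$, and they do not cover photon-starved rays. The loss measures the fit of the count rates, so a bound on the image error also needs a stability estimate for the scanner.

We use periodic boundary conditions for the difference prior, whereas the experiments in \cite{VARD} use Dirichlet conditions. The lower bounds take the high-flux limit at fixed $p$. For densely sampled 2D tomography they leave a factor $\log p$, and for $d_\perp=2$ they leave the constant in the exponent undetermined.

\section{Conclusions}\label{sec_conc}
The factorized posterior in VARD has a statistical function. It couples the otherwise free variances strongly enough to encode the positions of the active coefficients. For near-global minimizers with a Haar prior, this gives an oracle inequality at a temperature that depends only on $\Lambda$, while exact evidence maximization at that temperature overfits in the high-flux limit.

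The difference prior has a hidden hyperprior too, but in tomography it also fits smooth noise, because a random walk in two or three dimensions keeps returning to a line. The temperature must then grow with the resolution. Sharp constants for these temperatures, and an efficient method that reaches the required objective value, remain open.

\appendix
\section{Proof of Lemma~\ref{lem_flow}}\label{apx_flow}
Consider two children, of side $L$, of a dyadic cube $Q$, and suppose that they share a face. Join each pixel of one to its translate in the other by a straight path. Each edge is used at most $L$ times. Hence the difference between the two averages of $u$ is a combination of the $\nabla_lu$ inside $Q$, with coefficients at most $L^{1-D}$ in absolute value. It follows that the same holds, with the bound $DL^{1-D}$, for $\bar u_{Q'}-\bar u_Q$, where $Q'$ is any child of $Q$.

Telescoping from pixel $j$ to $Q(j)$ gives \eqref{flow}. Put $d_j=d(j,k(l))$. A cube containing both $j$ and $l$ has side at least $cd_j$. Therefore
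\[
|f_{jl}|\le Cd_j^{1-D},\qquad f_{jl}=0\ \text{ unless $l$ lies in }Q(j).
\]
Both $\sum_lf_{jl}^2$ and $\sum_jf_{jl}^2$ are thus at most $C\log M$ for $D=2$, and at most $C$ for $D=3$. This proves all the claims except the bound on $f_l^THf_l$ for ray systems.

Fix an edge $l$ inside a dyadic cube $Q$ of side $M$, and a ray $i$ that crosses $Q$. Sums over $j$ below run over the pixels of $Q$ with $\phi_{ij}>0$. For each $R\ge1$, at most $CR$ of them have $d_j\le R$.

For $D=2$, the Cauchy--Schwarz inequality gives
\[
(\phi_i^Tf_l)^2\le C\Big(\sum_jd_j^{-1/2}\Big)\sum_j\phi_{ij}^2d_j^{-3/2}\le CM^{1/2}\sum_j\phi_{ij}^2d_j^{-3/2}.
\]
Multiply by $\lambda_i$ and sum over $i$. The sum of $d_j^{-3/2}$ over all pixels of $Q$ is at most $CM^{1/2}$, so $f_l^THf_l\le Ch_+M$.

For $D=3$, let $d_0=\min_jd_j$. Call $j$ near if $d_j\le10d_0$, and let $\ell_0$ be the sum of $\phi_{ij}$ over the near pixels. In $\sum_j\phi_{ij}d_j^{-2}$, the near pixels contribute at most $\ell_0/d_0^2$ and the others at most $C/d_0$. If there are others, then the chord of $Q$ runs through near pixels for a length of at least $d_0$, so $\ell_0\ge d_0$. In either case the sum is at most $C\ell_0/d_0^2$. There are at most $Cd_0$ near pixels, so the Cauchy--Schwarz inequality gives
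\[
(\phi_i^Tf_l)^2\le C\ell_0^2/d_0^4\le C\sum_j\phi_{ij}^2d_j^{-3}.
\]
Multiply by $\lambda_i$ and sum over $i$. The sum of $d_j^{-3}$ over all pixels of $Q$ is at most $C\log M$, so $f_l^THf_l\le Ch_+\log M$. \qed

\section{Proof of Corollary~\ref{cor_rates}}\label{apx_rates}
If all $w_j\le1/h_+$, then all $\tau_i\le1/2$. Using $e^\tau-1\le2\tau$ and $e^{-t}\le2+2\rho(t)$ in \eqref{loss}, we obtain
\begin{equation}\label{comp}
\cL(x,w)\le3I(\lambda\|\lambda(x))+2h^Tw.
\end{equation}

(a) Let $w$ be constant with value $w_0=s/(ph_+)$. Then $h^Tw\le s$, $\cE(w)=0$ and $\cS(x,w)\le s\log(1+a^2/w_0)$. Apply Theorem~\ref{thm_main} and \eqref{comp}.

(b) Keep the same $w$. Let $\Sigma$ be a set of $s$ blocks containing the nonzero blocks of $x^*$. Put $u=\hat m-x^*$ and $\hat\sigma_k^2=(A\hat v)_k$, and define
\[
U=\frac12\sum_{k\in\Sigma}\log\Big(1+\frac{\hat\sigma_k^2+\|\Psi_ku\|^2}{w_0}\Big).
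\]
Write $\cR(\hat m,\hat v)=\cR_\Sigma+\cR'$, where $\cR_\Sigma$ collects the terms of $\cS/2$ with $k\in\Sigma$. By Lemma~\ref{lem_basic}, $\cE(\hat v+w)\le\cE(\hat v)$, so $\cR(u,\hat v+w)\le\cR'+U$. The Cauchy--Schwarz inequality gives
\[
\|\Psi_kx^*\|^2\le\big(1+\|\Psi_k\hat m\|^2/\hat\sigma_k^2\big)\big(\hat\sigma_k^2+\|\Psi_ku\|^2\big),
\]
and hence $\cR(x^*,w)\le\cR_\Sigma+U$. Insert these bounds, \eqref{comp} and \eqref{noise} into $\cF(\hat m,\hat v)\le\cF(x^*,w)+1$. The term $\cR_\Sigma$ cancels and $\cR'\ge0$ can be dropped, which leaves
\[
\hat\cL\le3\kappa U+C(s+z).
\]

Now $\sum_k\hat\sigma_k^2=\|\hat v\|_1\le2\hat\cL/h_-$ and $\|\Psi u\|^2\le2\|u\|^2\le2\|H^{-1}\|\,\|\Phi u\|_\lambda^2$. Put $Y=\hat\cL/s$. By concavity, \eqref{quad}, $X(u)\le e\hat\cL$ and $\Lambda\le\Lambda^*$,
\[
U\le\frac s2\log\frac{C\Lambda^*p\,(1+Y)^2}{\min(s,\lambda_-)}.
\]
The claim follows from $3\kappa\log(1+Y)\le Y/2+C\kappa\log\kappa$, which holds for $\kappa\ge2$.

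(c) Let $\cT$ consist of the whole image and all dyadic cubes on which $x^*$ is nonconstant. Split exactly these cubes, and put $w=1/(h_+|P|)$ on each resulting cell $P$. Then $h^Tw\le2^D|\cT|$. Only the cubes of $\cT$ contribute to $\cS(x^*,w)$ and to the sum \eqref{tree} for $\cE(w)$.

For $Q\in\cT$, the averages of $w$ over $Q$ and over its children lie between $1/(h_+|Q|)$ and $1/h_+$. The squared Haar coefficients on $Q$, including the constant one when $Q$ is the whole image, are at most $a^2|Q|$. Hence
\[
\mathcal O\le C\kappa\sum_{Q\in\cT}\big[\log|Q|+\log(2+a^2h_+)\big]\le C\kappa B_0N^{D-1}\log(2+a^2h_+),
\]
because $\sum_LL^{1-D}\log L$ converges over the powers of two. \qed

\section{Proof of Lemma~\ref{lem_walk}}\label{apx_walk}
The matrix $\exp(-t\Psi^T\Psi)$ is the transition matrix of the rate-one simple random walk on the periodic grid. It dominates the corresponding kernel $P_t$ on $\mathbb Z^D$. By the local central limit theorem \cite[Ch.~2]{LL}, $P_t(j,j')\ge ct^{-D/2}$ whenever $t\ge d(j,j')^2$. Since
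\[
T=\int_0^\infty e^{-t/M^2}\exp(-t\Psi^T\Psi)\,dt,
\]
all entries of $T$ are nonnegative. Integration over $[d^2,2d^2]$, with $d=d(j,j')$, gives
\[
T_{jj'}\ge c\,d(j,j')^{2-D}\qquad\text{if }d(j,j')\le3M.
\]
For $D=2$, integration over $[1,M^2]$ also gives $T_{jj}\ge c\log M$. This proves the lemma for the direct system, where $\mathcal G=T_{jj}$.

For a ray system, call a pixel interior if its distance from the boundary of the image is at least $M$. At most $2DMN^{D-1}$ pixels are not interior. Since $M\le N/(12\Lambda)$, they carry at most half of $\tr H$. A ray $i$ that meets an interior pixel $j$ continues inside the image for a length of at least $M$. Therefore
\[
(T\phi_i)_j\ge c\int_0^M(\ell+3)^{2-D}d\ell\ge cg(M).
\]
Finally, $\phi_{ij}\ge\phi_{ij}^2/\sqrt D$, so
\[
\tr(HT)=\sum_{i,j}\lambda_i\phi_{ij}(T\phi_i)_j\ge cg(M)\sum_{j\text{ interior}}h_j\ge cg(M)\tr H.
\]
\qed

\end{document}
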